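# Response Selection by Least Squares under Arbitrary Error Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a multivariate linear regression, a set of responses is sufficient if, given it, the other responses are independent of the predictors. An, Guo and Wang reduced this property to a least squares problem when both predictors and errors are normal. We ask whether, with nonnormal errors, a response can be relevant and yet useless for least squares. For normal predictors it cannot, whatever the error distribution, provided that the regression of the predictors on the responses may be nonlinear. Our main results are sharp quantitative forms of this fact. Suppose that discarding some responses lowers the $R^2$ of every linear combination of predictors by at most $\delta$. Then the worst possible mean Wasserstein change in the conditional law of the predictors has exact order $K_0/\sqrt{K_0+\log(1/\delta)}$, where $K_0$ is the structure dimension. We also find the exact constant for predicting Lipschitz functions, and the exact polynomial exponent when the errors have a normal component. These bounds need no moments or density for the errors, and do not involve the number of responses.

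*Keywords:* Canonical Correlation Analysis; Conditional Independence; Nonnormal Errors; Response Selection; Sufficient Response Model

## 1. INTRODUCTION

Many studies record a large number of outcomes for each subject, and it is useful to know which of them can be discarded. An, Guo and Wang [1] call a set of responses a sufficient response model (SRM) if the remaining responses are conditionally independent of the predictors given that set. For normal predictors and normal errors, they show that the smallest SRM is the support of the canonical loadings. They estimate it by penalized regression of linear combinations of the predictors on the responses.

The definition concerns a whole conditional distribution, whereas least squares sees only a conditional mean. Normal errors close this gap, as they do in other work on redundant variables [9, 13] and inverse regression [6]. Elliptical errors are treated in [3]. In general a conditional mean can miss relevant variables [7], and the usual remedy is to regress a whole family of transformations [21]. The mean is known to suffice when the regressed variable follows a location model. Here, however, the location model runs in the opposite direction. This raises the question studied below: how much can a response say about the predictors while contributing nothing, or almost nothing, to least squares?

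Specifically, we show that normality of the predictors alone makes the conditional mean detect every relevant response. Normality of the errors serves only to make that mean linear. We then determine how much can be hidden behind a small least squares loss $\delta$. Discarded responses can barely alter the conditional characteristic function of the predictors at frequencies appreciably below $\sqrt{\log(1/\delta)}$, and this cutoff is exact. Three sharp bounds follow, for prediction error, Wasserstein distance and total variation.

The closest earlier results come from information theory. The posterior mean in Gaussian noise is known to determine the prior [8, 20]. After a linear reduction, this fact gives the normal case of our exact statement, Theorem 1. A stability result appears in Lemma 4 of [4]. There, if a scalar posterior mean is within $\delta$ in mean square of the linear estimator, the prior is within $O\{1/\sqrt{\log(1/\delta)}\}$ of normal in Kolmogorov distance. That proof solves a differential equation which is available because one of the two regressions is linear. In our problem both regressions are unknown and nonlinear, and arbitrarily many other responses are conditioned on. We know of no earlier bound in this setting. Theorems 3–6 provide such bounds, each with a matching lower bound.

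Section 2 states the results, Section 3 gives three examples, and Section 4 concludes. All proofs are in the Appendix.

## 2. THE LEAST SQUARES THEORY

### 2.1. The Model

Consider
$$Y=B^\top X+\mathcal E,\tag{1}$$
where $X\in\mathbb R^p$, $Y\in\mathbb R^q$, and $\mathcal E=(\varepsilon_1,\dots,\varepsilon_q)^\top$ is independent of $X$. Nothing else is assumed about $\mathcal E$ unless stated. The structure dimension is $K_0=\operatorname{rank}(B)$. A set $\mathcal N\subset\{1,\dots,q\}$ is an SRM if $X$ and $Y_{(\mathcal N^c)}$ are independent given $Y_{(\mathcal N)}$. The response true model $\mathcal N_T$ is the intersection of all SRMs.

Except in Theorem 1 and Example 3, $X$ is nondegenerate normal. Standardizing $X$ does not change the SRMs, so we take $X\sim N(0,I_p)$ unless its covariance is displayed.

### 2.2. Sufficiency and the Conditional Mean

It is instructive to begin with a general predictor distribution. The function to be regressed is then the score of $X$, which is linear exactly when $X$ is normal.

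**Theorem 1.** *Let $X$ have a positive, continuously differentiable density $f_X$. Put $s=-\nabla\log f_X$ and assume $E\|s(X)\|<\infty$. The following are equivalent.*

*(a) For every $q$, $B$, error distribution and $\mathcal N$, the equality $E\{s(X)\mid Y\}=E\{s(X)\mid Y_{(\mathcal N)}\}$ implies that $\mathcal N$ is an SRM.*

*(b) No linear combination of $X$ has a characteristic function that vanishes on an open interval.*

*In particular, for normal $X$ and arbitrary errors, $\mathcal N$ is an SRM if and only if $E(X\mid Y)=E(X\mid Y_{(\mathcal N)})$.*

Appendix A contains the proof. The theorem suggests a canonical analysis that is linear in $X$ and unrestricted in $Y$. Its eigenproblem is that of sliced inverse regression [11].

**Corollary 1.** *Let $X\sim N(0,\Sigma_{xx})$. The equation $\operatorname{cov}\{E(X\mid Y)\}\mu=\lambda^2\Sigma_{xx}\mu$ has exactly $K_0$ positive eigenvalues, and their eigenvectors $\mu_1,\dots,\mu_{K_0}$ span the column space of $B$. A set $\mathcal N$ is an SRM if and only if the $K_0$ variables $E(\mu_k^\top X\mid Y)$ are functions of $Y_{(\mathcal N)}$. Every SRM has at least $K_0$ elements. If $\mathcal E$ has a positive density, then $\mathcal N_T$ is an SRM.*

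Thus Theorems 1 and 2 of [1] have counterparts without normal errors.

There is also a consequence for selection with fixed $p$ and $q$. For each $\mathcal N$, regress $X$ on $Y_{(\mathcal N)}$ using half of a sample and a method that is mean square consistent for every square integrable regression problem, such as nearest neighbors [18]. The mean squared residual on the other half converges in probability to $E\|X-E(X\mid Y_{(\mathcal N)})\|^2$. By Theorem 1, this limit is minimized exactly by the SRMs. So the best subset of a given size is an SRM with probability tending to one, whenever an SRM of that size exists.

### 2.3. When Linear Loadings Suffice

Let $\mathcal S(B)$ be the joint support of the first $K_0$ ordinary canonical loading vectors of $Y$. This is the set estimated in [1].

**Theorem 2.** *Let $\mathcal E$ have mean zero and positive definite covariance. Then $\mathcal S(B)$ is an SRM for every $p$ and every $B\in\mathbb R^{p\times q}$ if and only if the following holds. For some possibly empty set $G$, the vector $\mathcal E_{(G)}$ is normal, and $\mathcal E_{(G)}$ and the coordinates $\varepsilon_j$, $j\notin G$, are mutually independent.*

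The proof, in Appendix B, is of Darmois–Skitovich type [10]. It shows that nonlinear regression is needed for some $B$ as soon as a nonnormal error depends on another error.

### 2.4. Stability Property

Exact equality of two regressions cannot be verified from data, so we now turn to approximate equality. For square integrable $g$, define
$$\mathcal Dg=E\{g(X)\mid Y\}-E\{g(X)\mid Y_{(\mathcal N)}\},\qquad \Delta(\mathcal N;g)=E|\mathcal Dg|^2 .$$
The number $\Delta(\mathcal N;g)$ is the increase in the best mean squared error for $g(X)$ when only $Y_{(\mathcal N)}$ is kept. Let
$$\Delta(\mathcal N)=\max_{\|\mu\|=1}\Delta(\mathcal N;\mu^\top x)$$
be the largest loss of $R^2$ among linear combinations of predictors. From now on, $0<\delta<1$, $L=\log(1/\delta)$ and $e_\xi(x)=\exp(i\xi^\top x)$.

**Theorem 3.** *If $\Delta(\mathcal N)\le\delta$, then for every $\|\xi\|\le\sqrt L$,*
$$E|\mathcal De_\xi|\le4\exp\Big\{-\tfrac12\big(\sqrt L-\|\xi\|\big)^2\Big\}.\tag{2}$$
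*Conversely, for every sufficiently small $\delta$ there is a model with $p=1$, $q=2$ and $\Delta(\mathcal N)\le\delta$ in which, for all $1\le|\xi|\le\sqrt L$,*
$$E|\mathcal De_\xi|\ge\frac1{2\sqrt L}\exp\Big\{-\tfrac12\big(\sqrt L-|\xi|\big)^2\Big\}.\tag{3}$$

See Appendix C for the proof. Inequality (2) involves none of $p$, $q$, $B$ or the error distribution.

The idea is to construct a surrogate for the discarded responses, by drawing them as if the predictor had been resampled. A Poincaré inequality shows that the surrogate is nearly redundant. It also shows that the true and surrogate errors give nearly the same law of $Y$. Both errors are independent of the predictor, so this closeness survives every real shift of the predictor. Analytic continuation to imaginary shifts then gives (2).

**Theorem 4.** *For each $K$ there is a function $\epsilon_K(\delta)$, tending to zero as $\delta\to0$, with the following property. If $K_0\le K$, $\Delta(\mathcal N)\le\delta$ and $g:\mathbb R^p\to\mathbb R$ is 1-Lipschitz, then*
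$$\Delta(\mathcal N;g)\le\frac{E\|\nabla g(X)\|^2+\epsilon_K(\delta)}{\log(1/\delta)}.\tag{4}$$
*The same bound holds for arbitrary $K_0$ if $g$ depends on at most $K$ linear combinations of the predictors. The coefficient one of $E\|\nabla g(X)\|^2$ cannot be reduced, even for $K=1$.*

Appendix D gives the proof. Thus responses that are nearly useless for predicting linear functions of $X$ are nearly useless for all Lipschitz functions, and (4) gives the worst-case exchange rate.

### 2.5. Growing Structure Dimension

Let $P_F$ and $P_{\mathcal N}$ be the conditional laws of $X$ given $Y$ and given $Y_{(\mathcal N)}$. They coincide exactly when $\mathcal N$ is an SRM. Write $d_1$ for the Wasserstein distance of order one, and define
$$\Psi(K,\delta)=\sup E\,d_1(P_F,P_{\mathcal N}).$$
The supremum is over all $p$, $q$, $B$, error distributions and sets $\mathcal N$ with $K_0=K$ and $\Delta(\mathcal N)\le\delta$. It bounds the increase in Bayes risk for every loss that is 1-Lipschitz in $X$.

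**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all $K\ge1$ and $0<\delta<1$,*
$$\frac{cK}{\sqrt{K+\log(1/\delta)}}\le\Psi(K,\delta)\le\frac{CK}{\sqrt{K+\log(1/\delta)}}.$$

The proof is in Appendix E. The trivial bound has order $\sqrt K$. Hence least squares improves on that order for the entire conditional law precisely when $\log(1/\delta)/K\to\infty$.

### 2.6. Errors with a Normal Component

The logarithmic rates are caused by very fine structure in the errors, which normal measurement noise removes. Suppose that
$$\mathcal E=\mathcal E_0+\tau B^\top Z,\qquad \rho^2=1/(1+\tau^2),\tag{5}$$
where $\tau>0$, $Z\sim N(0,I_p)$, and $X,Z,\mathcal E_0$ are independent. Representation (5) holds in distribution whenever $B\neq0$ and $\mathcal E$ has an independent summand $\mathcal E_1\sim N(0,\Sigma_1)$ with $\Sigma_1$ positive definite. Indeed, $\Sigma_1-\tau^2B^\top B$ is positive semidefinite for $\tau^{-2}=\lambda_{\max}(B\Sigma_1^{-1}B^\top)$. In that case $\rho$ is the first canonical correlation between $X$ and $B^\top X+\mathcal E_1$.

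**Theorem 6.** *Under (5), if $\Delta(\mathcal N)\le\delta\le1/3$, then*
$$E\,d_{\rm TV}(P_F,P_{\mathcal N})\le C(K_0,\rho)\,L^{K_0}\,\delta^{(1-\rho^2)/2}.$$
*For every $\rho\in(0,1)$ the exponent $(1-\rho^2)/2$ is optimal, already for $K_0=1$.*

This is proved in Appendix F.

## 3. EXAMPLES

**Example 1.** Linear loadings can err in both directions. Let $X,Z_1,Z_2,Z_3$ be independent standard normal variables, and put
$$Y_1=X+Z_1+(Z_2^2-1),\qquad Y_2=Z_2,\qquad Y_3=Z_3+(Z_2^2-1).$$
The response $Y_2$ is uncorrelated with $X$, $Y_1$ and $Y_3$. Also $\operatorname{var}(Y_1)=4$, $\operatorname{var}(Y_3)=3$ and $\operatorname{cov}(Y_1,Y_3)=2$. The canonical loading is therefore proportional to $(3,0,-2)^\top$, with support $\{1,3\}$. However, $E(X\mid Y)=(Y_1-Y_2^2+1)/2$ and $\mathcal N_T=\{1,2\}$.

**Example 2.** This family yields all the lower bounds. Let $\Gamma$ be a full-rank lattice in $\mathbb R^K$, and put
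$$\Lambda=\{x:\gamma^\top x\in2\pi\mathbb Z\text{ for all }\gamma\in\Gamma\}.$$
Take $T\sim N(0,\sigma^2I_K)$ with $\sigma$ large, and let $W$ be the representative of $T$ modulo $\Lambda$ in a fundamental cell. Set $p=K$, $Y=(X+T,W)$ and $\mathcal N=\{1,\dots,K\}$.

Together with $X+T$, the response $W$ reveals $X$ modulo $\Lambda$ exactly. Yet for a fine lattice $\Lambda$ it hardly moves the conditional mean. The underlying flatness of periodized normal densities is familiar from lattice theory and wiretap coding [2, 12].

**Example 3.** Approximate normality of the predictor is not enough. Let $Z\sim N(0,1)$, let $V$ and $T$ have density proportional to $(\sin v/v)^4$, and let all three be independent. Put $X=Z+\epsilon V$. Let $W=\pm1$ satisfy $E(W\mid T)=\cos\omega T$, where $\omega>4+4/\epsilon$, with $(T,W)$ independent of $X$. Set $Y=(X+T,W)$.

The characteristic functions of $X$ and $T$ vanish outside $[-4/\epsilon,4/\epsilon]$ and $[-4,4]$, respectively. Hence $E(We^{itY_1})=E(XWe^{itY_1})=0$ for every $t$, which gives $E(X\mid Y)=E(X\mid Y_1)$. But $E(W\mid X,Y_1)=\cos\omega T$, while $E(W\mid Y_1)=0$. So $\{1\}$ is not an SRM, however small $\epsilon$ is.

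## 4. CONCLUSIONS

With normal predictors, unrestricted least squares identifies the sufficient response models for every error distribution. What it can overlook at tolerance $\delta$ is described sharply by Theorems 3–6.

These are population results, and we have not derived sampling rates or a rule for choosing the model size. That choice is a conditional independence problem, and the difficulty of such problems without regularity conditions is studied in [16, 19]. It also remains open how fast $K$ may grow in Theorem 4.

## APPENDIX

Write $B_{\mathcal N}$ for the columns of $B$ in $\mathcal N$, $\phi$ for the standard normal density, and $v_K\le(2\pi e/K)^{K/2}$ for the volume of the unit ball in $\mathbb R^K$. Since $\mathcal D$ is a difference of nested orthogonal projections, $E|\mathcal Dg|^2\le E|g(X)|^2$. Two reductions are used repeatedly.

**Lemma 1.** *Suppose $\operatorname{rank}(B_{\mathcal N})=K_0\ge1$. There are a $p\times K_0$ matrix $C$ of full column rank and linear functions $T,A,W$ of $\mathcal E$ with the following property. With $U=C^\top X+T$, the vector $Y_{(\mathcal N)}$ is an invertible linear function of $(U,A)$, and $Y$ is one of $(U,A,W)$. If $T$ and $W$ are independent given $A$, then $\mathcal N$ is an SRM.*

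*Proof.* Choose $K_0$ linearly independent columns of $B_{\mathcal N}$ to form $C$, and let $U$ be the corresponding responses. From each other response, subtract the linear combination of $U$ that removes $X$. The remainders form $A$ for indices in $\mathcal N$, and $W$ for indices outside it. Either may be empty.

If $T$ and $W$ are independent given $A$, then so are $(X,T)$ and $W$. Hence $X$ and $W$ are independent given $(U,A)$. ∎

**Lemma 2.** *Let $X\sim N(0,I_p)$, and let $X_H$ be its coordinates in an orthonormal basis of a subspace $H$. Then $(X_H,Y)$ follows model (1), with no larger value of $\Delta(\mathcal N)$. If $H$ is the column space of $B$, then $X_{H^\perp}$ is independent of $(X_H,Y)$.*

*Proof.* Absorb the contribution of $X_{H^\perp}$ into the error. For the stated choice of $H$, that contribution is zero. ∎

### Appendix A. Proof of Theorem 1 and Corollary 1

Integration by parts gives $E\{s(X)\chi(X)\}=E\nabla\chi(X)$ for smooth bounded $\chi$ with bounded gradient. In particular,
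$$E\{s(X)e^{it^\top Y}\}=iBt\,E(e^{it^\top Y}).\tag{6}$$
In the first two steps, assume (b) and $E\{s(X)\mid Y\}=E\{s(X)\mid Y_{(\mathcal N)}\}$.

*The 1st step:* We show that $\operatorname{rank}(B_{\mathcal N})=K_0$. Suppose $a^\top B_{\mathcal N}=0$. Applying (6) to all $t$ supported on $\mathcal N$ gives $E\{a^\top s(X)\mid Y_{(\mathcal N)}\}=0$. Hence $E\{a^\top s(X)\mid Y\}=0$. By (6) again, $a^\top Bt=0$ for all small $t$, so $a^\top B=0$.

If $K_0=0$, every set is an SRM. Otherwise Lemma 1 applies.

*The 2nd step:* We show that $T$ and $W$ are independent given $A$, using the projection property of scores that goes back to [17]. Put $S=(C^\top C)^{-1}C^\top s(X)$. For smooth compactly supported $\chi$,
$$E\{S\chi(U)\mid\mathcal E\}=E\{\nabla\chi(U)\mid\mathcal E\}.$$
By hypothesis, $E(S\mid U,A,W)=m(U,A)$ for some function $m$.

Let $f_{a,w}$ and $f_a$ be the densities of $U$ given $(A,W)=(a,w)$ and given $A=a$. Apply the last display to a countable dense family of test functions. For almost every $(a,w)$, both densities then solve
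$$\nabla f=-m(\cdot,a)f$$
weakly, with an integrable right side.

Both densities are positive and, by Fatou's lemma, lower semicontinuous. They are therefore bounded away from zero on compact sets, and their logarithms have the same weak gradient $-m(\cdot,a)$. Since both integrate to one, $f_{a,w}=f_a$.

Taking Fourier transforms, the two conditional characteristic functions of $T$ agree wherever $E\exp(it^\top C^\top X)\ne0$. By (b), this set is dense on every line through the origin. By continuity they agree everywhere. Lemma 1 now proves (a).

*The 3rd step:* Suppose (b) fails, so that $E\exp(it\xi^\top X)=0$ for $|t-\omega|<c$. By conjugation it also vanishes for $|t+\omega|<c$.

Take $T$ with a density whose characteristic function $\varphi_T$ is supported in $(-c,c)$. Let $W=\pm1$ with $E(W\mid T)=\cos\omega T$. Put $U=\xi^\top X+T$ and $Y=(U,W)$. Then
$$E(We^{itU})=E(e^{it\xi^\top X})\,\frac{\varphi_T(t+\omega)+\varphi_T(t-\omega)}2=0,$$
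and $E\{s(X)We^{itU}\}=it\xi\,E(We^{itU})=0$. Thus $E(W\mid U)=0$ and $E\{s(X)W\mid U\}=0$. As $W$ is binary, $E\{s(X)\mid Y\}=E\{s(X)\mid U\}$. But $E(W\mid U,X)=\cos\omega T\ne0$, so $\{1\}$ is not an SRM and (a) fails.

*The 4th step:* We prove Corollary 1, first for $\Sigma_{xx}=I_p$. If $a^\top B=0$, then $a^\top X$ is independent of $Y$. Conversely, $E(a^\top X\mid Y)=0$ implies $a^\top B=0$ by (6). So the range of $\operatorname{cov}\{E(X\mid Y)\}$ is the column space of $B$. Undoing the standardization gives the first assertion.

The criterion for an SRM follows from Theorem 1, and the size bound from the 1st step. Finally, if $\mathcal E$ has a positive density, so does $Y$. By Fubini's theorem, a function that almost everywhere equals both a function of $y_{(\mathcal N_1)}$ and a function of $y_{(\mathcal N_2)}$ equals a function of $y_{(\mathcal N_1\cap\mathcal N_2)}$. Hence the SRMs are closed under intersection. ∎

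### Appendix B. Proof of Theorem 2

Let $\Sigma=\operatorname{cov}(\mathcal E)$ and $\Omega=\Sigma^{-1}$. The canonical loadings span the column space of $\Sigma_{yy}^{-1}B^\top$, where $\Sigma_{yy}=\Sigma+B^\top B$. Since $\Sigma_{yy}\Omega B^\top=B^\top(I_p+B\Omega B^\top)$, the set $\mathcal S=\mathcal S(B)$ indexes the nonzero rows of $\Omega B^\top$.

*The 1st step:* Assume the stated product form. Given $X=x$, the vector $Y_{(G)}$ and the $Y_j$, $j\notin G$, are independent. If $j\notin G\cup\mathcal S$, the $j$th column of $B$ is zero. The conditional density of $Y_{(G)}$ has the form
$$c(x)\,h(y_{(G)})\exp\{x^\top B_G\Omega_{GG}\,y_{(G)}\},$$
and the exponent involves only coordinates in $\mathcal S$. So the law of $Y_{(\mathcal S^c)}$ given $(X,Y_{(\mathcal S)})$ is free of $X$.

*The 2nd step:* For the converse we may assume $q\ge2$. Fix $j$, and choose $B$ with row space $\{b:(\Omega b)_j=0\}$. Then $j\notin\mathcal S(B)$. Supersets of SRMs are SRMs, so the set of all responses other than $j$ is an SRM.

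In Lemma 1, $A$ is now empty, $T$ consists of the errors other than $\varepsilon_j$, and $W$ equals $W_j=(\Omega\mathcal E)_j/\Omega_{jj}$. By the 2nd step of Appendix A, $W_j$ is independent of $T$. Moreover, $\varepsilon_j-W_j$ is linear in $T$.

Let $\ell$ and $\ell_j$ be the logarithms of the characteristic functions of $\mathcal E$ and $W_j$ near zero. The last two facts give $\{\Omega\nabla\ell(t)\}_j=\Omega_{jj}\ell_j'(t_j)$ for each $j$. Differentiating,
$$\nabla^2\ell(t)=\Sigma\,\operatorname{diag}\{d_1(t_1),\dots,d_q(t_q)\},\qquad d_j=\Omega_{jj}\ell_j''.$$
Symmetry of the Hessian yields $\Sigma_{jk}\{d_j(t_j)-d_k(t_k)\}=0$.

Let $G$ contain each $j$ with $\Sigma_{jk}\ne0$ for some $k\ne j$. For $j\in G$, the function $d_j$ is constant near zero. So $\mathcal E_{(G)}$ has a normal characteristic function near zero, and is therefore normal. For $j\notin G$ we have $W_j=\varepsilon_j$, which is independent of all the other errors jointly. ∎

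### Appendix C. Proof of Theorem 3

Let $t=\|\xi\|>0$ and $Z=\xi^\top X/t$. By Lemma 2 we may write $Y=bZ+\mathcal E'$, with $\mathcal E'$ independent of $Z$. Writing $\mathcal DZ$ for $\mathcal D$ applied to the identity function, we have $E|\mathcal DZ|\le e^{-L/2}$.

It suffices to bound $|E\{\psi(Y)\,\mathcal De_t\}|$ for every complex measurable $\psi$ with $|\psi|\le1$. In the first two steps assume $b_{\mathcal N}\ne0$. After rescaling, Lemma 1 gives $U=Z+T$, and we regard $\psi$ as a function of $(U,A,W)$.

*The 1st step:* We construct the surrogate. Let $Q_a$ be the law of $W$ given $A=a$. The conditional densities $f_{a,w}$ and $f_a=\int f_{a,w}\,Q_a(dw)$ of $U$ are smooth and positive. Put
$$r(u,a,w)=f_{a,w}(u)/f_a(u).$$
This is the density, with respect to $Q_a$, of $W$ given $(U,A)=(u,a)$.

By Tweedie's formula, $E(Z\mid U,A,W)=-f'_{A,W}(U)/f_{A,W}(U)$, and likewise without $W$. Hence $\mathcal DZ=-(\partial_ur/r)(U,A,W)$, and
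$$E\int|\partial_ur(U,A,w)|\,Q_A(dw)=E|\mathcal DZ|\le e^{-L/2}.$$
Define
$$\bar r(T,A,w)=\int r(T+z,A,w)\phi(z)\,dz.$$
This is a probability density in $w$ that does not involve $Z$.

The Maurey–Pisier inequality [14] states that $E|h(Z)-Eh(Z)|\le\sqrt{\pi/2}\,E|h'(Z)|$ for smooth integrable $h$. Apply it to $h(z)=r(T+z,A,w)$ with $(T,A,w)$ fixed. We obtain
$$E\int|r(U,A,w)-\bar r(T,A,w)|\,Q_A(dw)\le2e^{-L/2}.\tag{7}$$

*The 2nd step:* Define
$$\Phi(z)=E\psi(z+T,A,W)-E\int\psi(z+T,A,w)\,\bar r(T,A,w)\,Q_A(dw),$$
so that $|\Phi|\le2$. Let $x$ be real and $|h|\le1$. Since $Z$ is independent of $(T,A,W)$,
$$E\{h(Z)\Phi(Z+x)\}=E\Big[h(Z)\Big\{\psi(U+x,A,W)-\int\psi(U+x,A,w)\,\bar r(T,A,w)\,Q_A(dw)\Big\}\Big].$$
Replacing $\bar r(T,A,w)$ by $r(U,A,w)$ turns the inner integral into $E\{\psi(U+x,A,W)\mid U,A\}$. Therefore (7) gives
$$\big|E\{h(Z)\Phi(Z+x)\}-E\{\psi(U+x,A,W)\,\mathcal Dh\}\big|\le2e^{-L/2}.\tag{8}$$

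The function $G(\zeta)=\int\Phi(z)\phi(z-\zeta)\,dz$ is entire, and $|G(x+iy)|\le2e^{y^2/2}$. Taking $h=1$ in (8) shows that $|G(x)|\le2e^{-L/2}$ for every real $x$.

We now apply Hadamard's three-lines theorem, a device used for other inverse problems in [15]. On the strip $0\le y\le\sqrt L$ it gives
$$|G(it)|\le2\exp(-L/2+t\sqrt L).$$
Finally, $E\{e^{itZ}\Phi(Z)\}=e^{-t^2/2}G(it)$. Taking $x=0$ and $h=e_t$ in (8) yields
$$|E\{\psi\,\mathcal De_t\}|\le2e^{-(\sqrt L-t)^2/2}+2e^{-L/2}\le4e^{-(\sqrt L-t)^2/2}.$$

*The 3rd step:* Suppose $b_{\mathcal N}=0$, so that $Z$ is independent of $Y_{(\mathcal N)}$. We may assume $L\ge1$, since otherwise the right side of (2) exceeds 2.

Define $G$ as before, now with $\Phi(z)=E\psi(bz+\mathcal E')$. For real $x$,
$$G'(x)=E\{Z\psi(Y+bx)\}=E\{\psi(Y+bx)\,\mathcal DZ\},$$
so $|G'(x)|\le e^{-L/2}$. Also $|G'(x+iy)|\le\sqrt{1+y^2}\,e^{y^2/2}$. The three-lines theorem gives $|G'(iy)|\le\sqrt{1+L}\,e^{-L/2+y\sqrt L}$ for $0\le y\le\sqrt L$. Integrating in $y$,
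$$|E\{\psi\,\mathcal De_t\}|=e^{-t^2/2}|G(it)-G(0)|\le\sqrt2\,e^{-(\sqrt L-t)^2/2}.$$
This proves (2). For the converse we need the following lemma.

**Lemma 3.** *In Example 2, let $V=X\bmod\Lambda$. For square integrable $g$, $\mathcal Dg-[E\{g(X)\mid V\}-Eg(X)]$ tends to zero in mean square as $\sigma\to\infty$. The convergence is uniform over $|g|\le1$. The density of $V$ with respect to the uniform law is*
$$\vartheta(v)=\sum_{\gamma\in\Gamma}e^{-\|\gamma\|^2/2}\cos(\gamma^\top v),$$
*and $E(X\mid V)=-\nabla\vartheta(V)/\vartheta(V)$.*

*Proof.* Put $U=X+T$. Then $Y$ and $(U,V)$ generate the same $\sigma$-field. The mutual information of $X$ and $U$ is $(K/2)\log(1+\sigma^{-2})$. By Pinsker's inequality, the $L^1$ distance $\eta$ between their joint law and the product of their marginals tends to zero.

For $|g|\le1$, put $\psi=E(g\mid U,V)-E(g\mid V)$. Then $E|\psi|^2=E[\{g-E(g\mid V)\}\bar\psi]$. The last expectation is zero under the product law, so it is at most $4\eta$. The same argument applies to $E(g\mid U)-Eg$. General $g$ follows by truncation.

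The formula for $\vartheta$ is Poisson summation. The last identity follows by differentiating $\sum_{\lambda\in\Lambda}\phi(v+\lambda)$. ∎

*The 4th step:* Take $K=1$ and $\Gamma=\omega\mathbb Z$, where $\omega^2=L+\log(3L)$. By Lemma 3, the limit of $\Delta(\mathcal N)$ as $\sigma\to\infty$ is the average of $\vartheta'^2/\vartheta$ over a period. As $\delta\to0$, this equals
$$\{2+o(1)\}\omega^2e^{-\omega^2}=\{2/3+o(1)\}\delta.$$
Since $e^{-i\omega X}$ is a function of $V$,
$$E\big|E(e^{itX}\mid V)-e^{-t^2/2}\big|\ge\big|E\{(e^{itX}-e^{-t^2/2})e^{-i\omega X}\}\big|=e^{-(\omega-t)^2/2}(1-e^{-\omega t}).$$
Moreover, $(\omega-t)^2\le(\sqrt L-t)^2+\log(3L)$ for $t\ge0$. Because $1/\sqrt3>1/2$, inequality (3) holds for small $\delta$ and sufficiently large $\sigma$. Negative frequencies follow by conjugation. ∎

### Appendix D. Proof of Theorem 4

By Lemma 2 we may assume $p\le K$. When the hypothesis is $K_0\le K$, this means replacing $g$ by its average over $X_{H^\perp}$, with $H$ the column space of $B$. The replacement leaves $\mathcal Dg$ unchanged, and increases neither the Lipschitz constant nor $E\|\nabla g\|^2$.

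Fix $\epsilon\in(0,1/3)$. All asymptotic terms below refer to $L\to\infty$ and depend only on $K$ and $\epsilon$. Call a term negligible if it is $O(e^{-cL})$ for some $c>0$. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure.

Normalize $g(0)=0$, and clip $g$ at $\pm(2L-\|x\|)_+$. The new function is 1-Lipschitz and agrees with the old one on $\|x\|\le L$. Both sides of (4) change negligibly. Now $\|g\|_1$ and $\|g\|_2$ are bounded by a power of $L$.

Choose a smooth radial $\chi$ with $0\le\chi\le1$, equal to one on $\|\xi\|\le1-2\epsilon$ and to zero on $\|\xi\|\ge1-\epsilon$. Let $\kappa$ have Fourier transform $\chi(\xi/\sqrt L)$. Then $\int\kappa=1$ and $\int\|z\|\,|\kappa(z)|\,dz=O(L^{-1/2})$. Define $Jf=f-f*\kappa$, which is a contraction for $\|\cdot\|_2$. Split $g=g_1+g_2$, with $g_1=g*\kappa$ and $g_2=Jg$.

*The 1st step:* For $\|\xi\|\le(1-\epsilon)\sqrt L$, Theorem 3 gives
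$$E|\mathcal De_\xi|^2\le2E|\mathcal De_\xi|\le8e^{-\epsilon^2L/2}.$$
The transform of $g_1$ is supported on this ball and bounded by $\|g\|_1$. By Fourier inversion and Minkowski's inequality, $E|\mathcal Dg_1|^2$ is negligible.

*The 2nd step:* Put $h=\phi^{1/2}$, so that $(E|\mathcal Dg_2|^2)^{1/2}\le\|hg_2\|_2$. The transform of $g_2$ vanishes on $\|\xi\|\le(1-2\epsilon)\sqrt L$, and that of $h$ is Gaussian. By the Cauchy–Schwarz inequality, their convolution is uniformly negligible on $\|\xi\|\le(1-3\epsilon)\sqrt L$. Plancherel's theorem gives, up to a negligible term,
$$\|hg_2\|_2\le\frac{\|\nabla(hg_2)\|_2}{(1-3\epsilon)\sqrt L}.$$
Next,
$$\nabla(hg_2)=J(h\nabla g)+g_2\nabla h+\int\kappa(z)\{h(\cdot-z)-h\}\nabla g(\cdot-z)\,dz.$$
The first term has norm at most $\|h\nabla g\|_2=(E\|\nabla g\|^2)^{1/2}$. Since $g$ is 1-Lipschitz, each of the other two has norm at most $\|\nabla h\|_2\int\|z\|\,|\kappa(z)|\,dz=O(L^{-1/2})$. Consequently,
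$$\{L\,\Delta(\mathcal N;g)\}^{1/2}\le(1-3\epsilon)^{-1}(E\|\nabla g\|^2)^{1/2}+o(1).$$
As $E\|\nabla g\|^2\le1$ and $\epsilon$ is arbitrary, (4) follows.

*The 3rd step:* Use the model from the 4th step of Appendix C, with $g(x)=\sin(\omega x)/\omega$. This is a function of $V$. By Lemma 3, as $\sigma\to\infty$,
$$\Delta(\mathcal N;g)\to\operatorname{var}g(X)=\frac{1-e^{-2\omega^2}}{2\omega^2}.$$
As $\delta\to0$ we have $Eg'(X)^2\to1/2$ and $\omega^2/L\to1$. So the coefficient one is attained in the limit. ∎

### Appendix E. Proof of Theorem 5

*The 1st step:* We prove the upper bound. By Lemma 2, the two conditional laws share a standard normal factor orthogonal to the column space of $B$, so we may take $p=K$. Since $E\,d_1(P_F,P_{\mathcal N})\le2E\|X\|\le2\sqrt K$, it suffices to treat $L\ge C_0K$ for a large absolute constant $C_0\ge40$.

Let $u(\xi)=(1-16\|\xi\|^2/L)_+^K$, and let $\kappa$ be the probability density proportional to $|\hat u|^2$. Its characteristic function is supported on $\|\xi\|\le\sqrt L/2$. By Plancherel's theorem and a beta integral,
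$$\int\|z\|^2\kappa(z)\,dz=\frac{\int\|\nabla u\|^2}{\int u^2}=\frac{16}L\cdot4K^2\cdot\frac{5K}{8(2K-1)}\le\frac{40K^2}L.$$
Let $f_F$ and $f_{\mathcal N}$ be the densities of $P_F*\kappa$ and $P_{\mathcal N}*\kappa$. Then
$$d_1(P_F,P_{\mathcal N})\le\frac{14K}{\sqrt L}+\int\|x\|\,|f_F(x)-f_{\mathcal N}(x)|\,dx.\tag{9}$$

Fourier inversion and Theorem 3 give, for every $x$,
$$E|f_F(x)-f_{\mathcal N}(x)|\le4(2\pi)^{-K}v_K(\sqrt L/2)^Ke^{-L/8}.$$
So the ball $\|x\|\le\sqrt L$ contributes at most $4\sqrt L\,\{eL/(2K)\}^Ke^{-L/8}$ to the expected integral in (9). For large $C_0$, this is at most $4\sqrt L\,e^{-L/16}\le1/\sqrt L$.

Outside the ball, use $Ef_F=Ef_{\mathcal N}=\phi*\kappa$. The contribution is at most $2(K+40K^2/L)/\sqrt L\le4K/\sqrt L$. Altogether, $E\,d_1(P_F,P_{\mathcal N})\le19K/\sqrt L$.

*The 2nd step:* For the lower bound, put $\omega=4\sqrt{K+L}$. The Minkowski–Hlawka theorem [5] provides a lattice packing of $\mathbb R^K$ with density at least $2^{-K}$. After scaling, there is a lattice $\Gamma$ with minimum distance $\omega$ and $\det\Gamma\le v_K\omega^K$. Use it in Example 2.

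Comparing volumes, at most $(2j+3)^K\le e^{2jK}$ points of $\Gamma$ satisfy $j\omega\le\|\gamma\|<(j+1)\omega$, for each $j\ge1$. Since $1+x\le e^{x^2/4}$ for $x\ge4$,
$$\sum_{\gamma\ne0}(1+\|\gamma\|)e^{-\|\gamma\|^2/2}\le\sum_{j\ge1}e^{2jK-4j(K+L)}\le\frac\delta4.\tag{10}$$
Thus $\vartheta\ge3/4$ and $\|E(X\mid V)\|\le\delta/3$. By Lemma 3, $\Delta(\mathcal N)\le\delta$ for some $\sigma\ge1$.

*The 3rd step:* Given $U=X+T$, draw $X'$ from $P_{\mathcal N}$ independently of $X$. The law $P_F$ is carried by $V+\Lambda$, so
$$E\,d_1(P_F,P_{\mathcal N})\ge E\operatorname{dist}(X'-X,\Lambda).$$
The difference $X'-X$ is centered spherical normal, with coordinate variance $2\sigma^2/(1+\sigma^2)\ge1$. By Poisson summation and (10), its density modulo $\Lambda$ is at most $5/4$ times the uniform density. Since $\det\Lambda=(2\pi)^K/\det\Gamma$,
$$P\{\operatorname{dist}(X'-X,\Lambda)\le r\}\le\frac54\,\frac{v_Kr^K}{\det\Lambda}\le\frac54\Big(\frac{er\omega}K\Big)^K.$$
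For $r=K/(3e\omega)$ this is below $1/2$. Hence
$$\Psi(K,\delta)\ge\frac r2=\frac K{24e\sqrt{K+L}}.\qquad∎$$

### Appendix F. Proof of Theorem 6

The case $K_0=0$ is trivial. Otherwise, as in Appendix E, take $p=K_0=K$. Put $X^*=\rho(X+\tau Z)$, which is standard normal. Then
$$Y=\rho^{-1}B^\top X^*+\mathcal E_0,\qquad X=\rho X^*+\sqrt{1-\rho^2}\,Z^*,$$
where $Z^*$ is standard normal and independent of $(X^*,Y)$. Mark quantities for the model $(X^*,Y)$ with a star. We have $\Delta(\mathcal N)=\rho^2\Delta^*(\mathcal N)$ and
$$\mathcal De_\xi=e^{-(1-\rho^2)\|\xi\|^2/2}\,\mathcal D^*e_{\rho\xi}.\tag{11}$$

*The 1st step:* Let $L_*=L+\log\rho^2$. By enlarging the constant, we may assume $L_*\ge1$. For every $t$,
$$(1-\rho^2)t^2+(\sqrt{L_*}-\rho t)^2=(t-\rho\sqrt{L_*})^2+(1-\rho^2)L_*.$$
So (2) and (11) give $E|\mathcal De_\xi|\le4e^{-(1-\rho^2)L_*/2}$ for $\|\xi\|\le\sqrt{L_*}$. For other $\xi$, use $|\mathcal De_\xi|\le2e^{-(1-\rho^2)\|\xi\|^2/2}$.

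By Fourier inversion, the two conditional densities of $X$ differ at each point by at most $CL^{K/2}\delta^{(1-\rho^2)/2}$ in expected absolute value. Integrate this over $\|x\|\le2\sqrt L$. The complement contributes at most $2P(\|X\|>2\sqrt L)\le2^{1+K/2}\delta$. This proves the upper bound.

*The 2nd step:* Let $(X^*,Y)$ be the model that satisfies (3), and write $X^*=\rho(X+\tau Z)$. Then (5) holds and $\Delta(\mathcal N)\le\delta$. For small $\delta$, equations (3) and (11) at $\xi=\rho\sqrt L$ give
$$2E\,d_{\rm TV}(P_F,P_{\mathcal N})\ge E|\mathcal De_\xi|\ge\frac{\delta^{(1-\rho^2)/2}}{2\sqrt L}.$$
Hence no larger exponent is possible. ∎
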